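\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sol}{\mathcal{S}}

\begin{document}

\title{The Exact Approximation Power of a Single Attention Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Transformer block with a nonpolynomial activation is a universal approximator, and it has been argued that the attention heads can do this work alone. We determine exactly what they can do. Consider $n$ tokens in $\R^d$ with a linear embedding and additive positional encodings. One softmax attention layer with arbitrarily many heads approximates a continuous map $f$ on a convex body if and only if every mixed Hessian $\nabla_{x_j}\nabla_{x_l}f_i$ with $j,l\ne i$ is symmetric in the sense of distributions. These are John's equations from tomography. Attention alone is therefore universal only when $n\le2$ or $d=1$. More generally, we find the closure of the block for every continuous activation. The block is universal exactly when $\min(n-1,d)\le1$ or the activation is not a polynomial of degree less than $\min(n-1,d)$. In every non-universal case we obtain the optimal approximation rate in the number of heads, up to logarithms and with no restriction on the weights. For Gaussian tokens we give an exact formula for the smallest error of one attention layer on any target. It is zero for sorting. For recall among $M$ key--value pairs it is $(d-1)(1-v_M)$, where $v_M$ is the variance of the maximum of $M$ standard Gaussians.
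\end{abstract}

\section{Introduction}
Transformers \cite{vaswani} alternate self-attention, which moves information between tokens, with feed-forward networks, which process each token separately. For feed-forward networks the basic approximation questions were settled long ago. One hidden layer is universal \cite{cybenko}, this holds exactly when the activation is not a polynomial \cite{llps}, and rates for smooth targets are known \cite{mhaskar}.

Deep Transformers are universal \cite{yun}, and so is one attention layer between two feed-forward networks \cite{kajitsuka}. Gumaan \cite{gumaan} stated that a single block is universal. De Feo \cite{defeo} proved this, with positional encodings, for every continuous nonpolynomial activation. In that proof attention gathers the input and the feed-forward network approximates the target. The argument of \cite{gumaan} claims more: it assigns heads to the cells of a partition and allows the feed-forward network to be the identity. That paper also asks how the error depends on the number of heads.

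Several results make the stronger claim plausible. One attention layer is universal when combined with linear maps that mix tokens \cite{liu}. Two attention layers with attached linear maps are universal \cite{hu}. One attention layer with enough heads computes every Boolean function \cite{rajaraman}. The lower bounds of \cite{amsel,sanford,yu,rajaraman} restrict the rank, the size or the number of heads, and do not apply when these are free. To our knowledge, the class of maps that a standard attention layer can approximate has not been identified.

In this paper we identify that class, and the corresponding class for every continuous activation. We prove three theorems.
\begin{itemize}
\item The approximable maps are the solutions of an explicit system of differential equations (Theorem~\ref{thm:closure}). For attention alone, the system is nontrivial whenever $n\ge3$ and $d\ge2$. In that range no construction that uses only the heads can prove universality.
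\item Suppose the activation has degree $r\le\min(n-1,d)$, with $r=1$ for attention alone. Then $h$ heads approximate the $C^s$ solutions at the rate $h^{-rs/D}$, where $D=nd-(n-1-r)(d-r)$. This exponent is optimal (Theorem~\ref{thm:rate}).
\item On Gaussian tokens, the smallest error of an attention layer is given by an explicit orthogonal projection (Theorem~\ref{thm:gauss}).
\end{itemize}
Section~II introduces the equations and the tools. Section~III defines the model and shows that it obeys the equations. Section~IV constructs their polynomial solutions from heads. Section~V proves the theorems, Section~VI treats case studies, and Section~VII concludes.

\section{Mathematical Foundations}
An input is $X=(x_1,\dots,x_n)\in\R^{n\times d}$ with $n\ge2$. Put
\[
m=n-1,\qquad r_0=\min(m,d).
\]
When we study the output at position $i$, we write $X=(x,Y)$. Here $x=x_i$, and the rows of $Y\in\R^{m\times d}$ are the other tokens. The closed unit ball of $\R^d$ is $B$, and $e_1,e_2,\dots$ are standard basis vectors. A convex body is a compact convex set with nonempty interior. The norm $\|\cdot\|_{C^s}$ is the largest absolute value of a partial derivative of order at most $s$ of any coordinate. Constants $C$ in quantitative bounds depend only on $n,d,s$.

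\subsection{Linear Algebra and Minors}
Let $\partial_Y$ be the $m\times d$ matrix of commuting operators $\partial/\partial Y_{ja}$. A scalar function $F(x,Y)$ is an \emph{$r$-solution} if
\begin{equation}\label{eq:pde}
\Delta F=0\quad\text{for every minor $\Delta$ of $\partial_Y$ of size $r+1$.}
\end{equation}
For continuous $F$, this is meant in the sense of distributions on the interior of the domain. There is no condition if $r\ge r_0$. For $r=1$ the equations are
\begin{equation}\label{eq:john}
\frac{\partial^2F}{\partial Y_{ja}\,\partial Y_{lb}}
=\frac{\partial^2F}{\partial Y_{jb}\,\partial Y_{la}}.
\end{equation}
John \cite{john} used the $2\times2$ case to describe the range of the X-ray transform.

We use the second fundamental theorem of invariant theory \cite{bruns}: \emph{a polynomial that vanishes on all complex $m\times d$ matrices of rank at most $r$ lies in the ideal generated by the minors of size $r+1$.} If $P$ is such a polynomial, then $P(\partial_Y)$ annihilates every $r$-solution.

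For $q\le r\le r_0$ and $k\ge1$, define
\[
\mathcal C_q=\{e_q\}\times\{0,\dots,k\}^{d-r}\subset\R^r\times\R^{d-r}.
\]

\begin{lemma}\label{lem:algebra}
Let $1\le r\le r_0$.

(a) If $G$ is smooth and $U\in\R^{d\times r}$, then $G(YU)$ is an $r$-solution.

(b) Every polynomial $r$-solution of degree at most $k$ is a linear combination of products
\begin{equation}\label{eq:products}
x^\beta\prod_{q=1}^rP_q(Yc_q),
\end{equation}
where $|\beta|\le k$, $c_q\in\mathcal C_q$, and each $P_q$ is a polynomial on $\R^m$ of degree at most $k$.
\end{lemma}

\begin{proof}
(a) On functions of $W=YU$ we have $\partial_Y=\partial_WU^T$. The minors of size $r+1$ of this product vanish by the Cauchy--Binet formula.

(b) The coefficient of each $x^\beta$ is a solution, and so are its homogeneous parts. It suffices to treat a solution $Q(Y)$ that is homogeneous of degree $l\le k$. Give the forms of degree $l$ the inner product $(P,Q)=P(\partial_Y)Q$. It satisfies $(P,\langle\Xi,Y\rangle^l)=l!\,P(\Xi)$.

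Suppose $P$ is orthogonal to $\langle\Xi,Y\rangle^l$ for all $\Xi=\sum_qt_qc_q^T$ with $t_q\in\R^m$ and $c_q\in\mathcal C_q$. The polynomial $P(\sum_qt_qc_q^T)$ has degree at most $k$ in the last $d-r$ coordinates of the $c_q$. It therefore vanishes for all complex values of those coordinates and of the $t_q$. The resulting matrices are dense among those of rank at most $r$. Hence $P(\partial_Y)Q=0$.

It follows that $Q$ is in the span of the powers $\langle\Xi,Y\rangle^l=(\sum_qt_q\cdot Yc_q)^l$. Expanding them gives \eqref{eq:products}.
\end{proof}

\subsection{Probability and Hermite Expansions}
Let $\gamma$ be the standard Gaussian law on $\R^{n\times d}$. A \emph{table} is an $m\times d$ matrix $K$ of nonnegative integers. Put $K!=\prod K_{ja}!$. The Hermite polynomials are defined by
\begin{equation}\label{eq:gen}
\exp\big(\langle\Xi,Y\rangle-|\Xi|^2/2\big)=\sum_K\Xi^K\,\frac{\He_K(Y)}{K!}.
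\end{equation}
Every $F\in L^2(\gamma)$ has an orthogonal expansion $F=\sum_Ka_K(x)\He_K(Y)/K!$, with
\begin{equation}\label{eq:parseval}
a_K(x)=\E_Y[F\,\He_K],\qquad \E F^2=\sum_K\frac{\E a_K^2}{K!}.
\end{equation}
Gaussian integration by parts gives $a_K=\E_Y\partial_Y^KF$ when $F$ is smooth in $Y$ with derivatives of polynomial growth. For a Lipschitz function $\Phi$ of a standard Gaussian vector, it gives
\begin{equation}\label{eq:ibp}
\E[\partial_l\Phi\;\He_\kappa]=\E[\Phi\;\He_{\kappa+e_l}].
\end{equation}

\subsection{Polynomial Approximation of Solutions}
We need polynomial approximations that still solve \eqref{eq:pde}. We use two published results.

The first is the Malgrange--Ehrenpreis--Palamodov approximation theorem \cite[Sec.~7.6]{hormander}. \emph{On an open convex set, every smooth solution of a system $P_1(\partial)F=\dots=P_N(\partial)F=0$ with constant coefficients is a locally uniform limit of sums of exponential-polynomial solutions.}

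For the second, let $\Pi_l$ be the orthogonal projection of $L^2(B)$ onto the polynomials of degree at most $l$. \emph{There are linear combinations $\mathcal V_k$ of $\Pi_0,\dots,\Pi_{2k}$ that fix all polynomials of degree at most $k$ and are bounded on $C(B)$ uniformly in $k$.} This is proved for spheres in \cite[Sec.~2.6]{daixu}. The ball is the case of functions on the unit sphere of $\R^{d+2}$ that are invariant under rotations of the last two coordinates, since surface measure projects to a multiple of Lebesgue measure on $B$.

\begin{lemma}\label{lem:runge}
(a) A continuous $r$-solution on a convex body is a uniform limit of polynomial $r$-solutions.

(b) Let $s\ge1$ be an integer. An $r$-solution $F$ on $B^n$ with $\|F\|_{C^s}\le1$ is within $Ck^{-s}$ of a polynomial $r$-solution of degree at most $2nk$.
\end{lemma}

\begin{proof}
(a) Dilations and convolutions preserve \eqref{eq:pde}. Dilating slightly about an interior point and then mollifying, we reduce to a smooth solution on a convex neighborhood of the body. By the first result, we may replace it with the real part of an entire solution. The operators $\Delta$ are homogeneous, so the Taylor polynomials of this function are solutions.

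(b) We claim that $P=(\Pi_{l_1}\otimes\dots\otimes\Pi_{l_n})F$ is a solution for all $l_1,\dots,l_n$. Let $\Delta$ be a minor, and let $J$ be the set of tokens that index its rows. Each monomial of $\Delta$ differentiates each token of $J$ exactly once. Put
\[
\omega=\prod_{j\in J}(1-|x_j|^2),\qquad \varphi=\omega\,\Delta P.
\]
Then $\Delta\varphi$ has degree at most $l_j$ in $x_j$ for every $j$. Integrate by parts once in each token of $J$. The factors of $\omega$ remove the boundary terms, so
\begin{equation}\label{eq:duality}
\int F\,\Delta\varphi=\int P\,\Delta\varphi=(-1)^{r+1}\int\omega\,(\Delta P)^2.
\end{equation}

To see that the left side is zero, take a smooth cutoff $0\le\chi_\delta\le1$ supported inside $B$, with $\chi_\delta=1$ on $(1-\delta)B$ and $|\nabla\chi_\delta|\le C/\delta$. Put $\varphi_\delta=\varphi\prod_{j=1}^n\chi_\delta(x_j)$. This is a test function, so $\int F\,\Delta\varphi_\delta=0$. When the one derivative in $x_j$ falls on $\chi_\delta(x_j)$, the factor $1-|x_j|^2\le2\delta$ is left intact. Thus $\Delta\varphi_\delta$ stays bounded, and it tends to $\Delta\varphi$ almost everywhere. Now \eqref{eq:duality} gives $\Delta P=0$, which proves the claim.

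Consequently $\mathcal V_k^{\otimes n}F$ is a polynomial solution of degree at most $2nk$. For every polynomial $Q$ of degree at most $k$,
\[
\|F-\mathcal V_k^{\otimes n}F\|_\infty\le(1+\|\mathcal V_k\|^n)\,\|F-Q\|_\infty.
\]
Jackson's theorem, applied to a $C^s$ extension of $F$ to a cube, supplies $Q$ with $\|F-Q\|_\infty\le Ck^{-s}$.
\end{proof}

\section{Transformer Attention Mechanisms}
A \emph{block} with $h$ heads and continuous activation $\sigma$ is a map $T:\R^{n\times d}\to\R^{n\times d}$ of the form
\begin{align}
z_j&=Ex_j+p_j\in\R^w,\nonumber\\
\alpha^g_{ij}&=\frac{\exp(z_i^TA_gz_j)}{\sum_{l=1}^n\exp(z_i^TA_gz_l)},\nonumber\\
u_i&=z_i+\sum_{g=1}^h\sum_{j=1}^n\alpha^g_{ij}V_gz_j,\label{eq:model}\\
T_i(X)&=R\big(u_i+W_2\,\sigma(W_1u_i+b_1)+b_2\big).\nonumber
\end{align}
The matrix $A_g$ combines the query and key projections, and $V_g$ combines the value and output projections. The positional encodings $p_j$, all weights, the model width $w$ and the feed-forward width are arbitrary. This is the block of \cite{defeo} without a mask.

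The \emph{order} of $\sigma$ is $r=\max(1,\deg\sigma)$ if $\sigma$ is a polynomial, and $r=\infty$ otherwise. Order one is the \emph{attention-only} model, since an affine feed-forward network can be absorbed into the other parameters.

For finite $r$, the output $T_i$ is a polynomial of degree at most $r$ in $u_i$. Conversely, after adding $d$ unused coordinates to $\R^w$, every such polynomial map can be realized. For $r=1$ this is clear. For $r\ge2$, the translates of $\sigma$ span the univariate polynomials of degree at most $r$, and powers of linear forms span the multivariate ones. For $r=\infty$, every continuous map of $u_i$ can be approximated on compact sets \cite{llps}.

Every head is a derivative of one scalar function. Let $L(\xi)=\log\sum_j\exp(\xi\cdot z_j)$. For $v\in\R^w$,
\begin{equation}\label{eq:logsum}
\sum_j\alpha^g_{ij}\,v\cdot z_j=\frac{d}{dt}\Big|_{t=0}L(A_g^Tz_i+tv).
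\end{equation}
The function $L(\xi)$ reads all tokens along the same direction $E^T\xi$. This is the source of the equations.

\begin{lemma}\label{lem:necessary}
If $\sigma$ has finite order $r$, every coordinate of $T_i$ is a smooth $r$-solution.
\end{lemma}

\begin{proof}
Smoothness is clear, and we may assume $r<r_0$. Fix $x=x_i$. By \eqref{eq:logsum}, each coordinate of $T_i$ is a linear combination of functions
\[
\partial_{t_1}\cdots\partial_{t_l}\Big|_{t=0}\ \prod_{q=1}^lL(\xi_q+t_qv_q),\qquad 0\le l\le r,
\]
where $\xi_q$ and $v_q$ do not depend on $Y$. For each $t$, the product depends on $Y$ only through the $l$ vectors $YE^T(\xi_q+t_qv_q)$. It is an $r$-solution by Lemma~\ref{lem:algebra}(a). Differentiation in $t$ commutes with \eqref{eq:pde}.
\end{proof}

\section{Constructing Polynomials from Heads}
We now prove a converse to Lemma~\ref{lem:necessary}, counting heads as we go. Use the embedding $z_j=(x_j,e_j,0)$, with $e_j\in\R^n$. Each head writes one scalar into its own initially empty coordinate. The logit of query $l$ and key $j$ can be any expression
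\[
S_{lj}=c\cdot x_j+b_j\cdot x_l+a_{lj}.
\]

Say that a family of functions converges \emph{tamely} if it converges locally uniformly and has a common bound $Me^{M|X|}$ for some $M$. Tame convergence respects sums and products. It implies convergence in $L^2(\gamma)$.

\begin{lemma}\label{lem:heads}
Fix a position $i$, a degree $k$, and $b,c\in\R^d$. There are $(k+1)^m$ heads, depending on parameters $\epsilon,\eta>0$, with the following property. For every polynomial $P$ on $\R^m$ of degree at most $k$, a linear combination of their outputs converges to $e^{b\cdot x}P(Yc)$ at position $i$, and to zero at the other positions. The limits are taken first as $\epsilon\to0$ and then as $\eta\to0$, and both are tame.
\end{lemma}

\begin{proof}
Given $\lambda\in\R$ and $\tau_j>0$ for $j\ne i$, take
\begin{align*}
S_{lj}&=\lambda c\cdot x_j+\log\tau_j\qquad(j\ne i),\\
S_{li}&=\lambda c\cdot x_i+(b-\lambda c)\cdot x_l+(1+\mathbf 1_{l\ne i})\log\epsilon.
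\end{align*}
Give token $j$ the value $\epsilon^{-1}\mathbf 1_{j=i}$. As $\epsilon\to0$, the output at each $l\ne i$ tends tamely to zero. The output at $i$ is
\[
\frac{e^{b\cdot x}}{\epsilon e^{b\cdot x}+\sum_{j\ne i}\tau_je^{\lambda c\cdot x_j}}.
\]
Number the other tokens $1,\dots,m$, set $\tau_1=1$, and put $y=Yc$. This output tends tamely to $e^{b\cdot x}\psi$, where
\[
\psi(\lambda,\tau_2,\dots,\tau_m;y)=\Big(e^{\lambda y_1}+\sum_{j=2}^m\tau_je^{\lambda y_j}\Big)^{-1}.
\]
At $\lambda=\tau_2=\dots=\tau_m=0$ we have
\[
\partial_\lambda^l\partial_\tau^\kappa\psi=(-1)^{|\kappa|}|\kappa|!\,\Big(-y_1+\sum_{j=2}^m\kappa_j(y_j-y_1)\Big)^l.
\]
Let $l\le k$ and $\kappa\in\{0,\dots,k\}^{m-1}$. Interpolation in $\kappa$ extracts every monomial of degree $l$ in the coordinates $y_1,y_2-y_1,\dots,y_m-y_1$. These derivatives therefore span the polynomials of degree at most $k$.

Each derivative is the limit, as $\eta\to0$, of a divided difference on the grid $(\lambda,\tau_2,\dots,\tau_m)\in\eta\{1,\dots,k+1\}^m$. Use one head for each grid point. A normalized divided difference is an average of the corresponding derivative. For parameters in $[0,1]^m$, that derivative is jointly continuous and has a common exponential bound in $y$. The convergence is thus tame.
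\end{proof}

For $1\le r\le r_0$, define
\begin{equation}\label{eq:D}
D=d+r(m+d-r)=nd-(m-r)(d-r).
\end{equation}

\begin{lemma}\label{lem:realize}
Let $\sigma$ have order $r\le r_0$. Suppose that for every $i$, each coordinate of $f_i$ is a polynomial $r$-solution of degree at most $k$. Then blocks with at most $Ck^{D/r}$ heads approximate $f$ arbitrarily well, on every compact set and in $L^2(\gamma)$. On compact sets this also holds if the order of $\sigma$ exceeds $r$.
\end{lemma}

\begin{proof}
Put $\ell=\lceil(k+1)^{1/r}\rceil$ and let $\delta>0$. For every position $i$, index $q\le r$, direction $c\in\mathcal C_q$ and $\nu\in\{0,\dots,\ell-1\}^d$, install the heads of Lemma~\ref{lem:heads} with $b=\delta\ell^{q-1}\nu$. Their total number is
\[
nr\,(k+1)^{m+d-r}\ell^d\le Ck^{D/r}.
\]

Expand each coordinate of $f_i$ in the products \eqref{eq:products}. As $\delta\to0$, the monomial $x^\beta$ is the tame limit of $\prod_a((e^{\delta x\cdot e_a}-1)/\delta)^{\beta_a}$. This is a combination of exponentials $e^{\delta\beta'\cdot x}$ with $\beta'\in\{0,\dots,k\}^d$. Write $\beta'=\sum_{q=1}^r\ell^{q-1}\nu_q$ in base $\ell$. Each coordinate of $f_i$ is then a tame limit of combinations of
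\[
\prod_{q=1}^r e^{\delta\ell^{q-1}\nu_q\cdot x}\,P_q(Yc_q).
\]
By Lemma~\ref{lem:heads}, such a combination is an iterated tame limit of homogeneous polynomials of degree $r$ in the outputs of the heads installed for $i$. At all other positions the same polynomials tend to zero. Their sum over $i$ is a single polynomial map of degree at most $r$. The last line of \eqref{eq:model} realizes this map, or approximates it if $\sigma$ has infinite order. Choose $\delta$, then $\eta$, then $\epsilon$ small enough.
\end{proof}

\section{Approximation Theorems for a Single Layer}
For a convex body $\Omega\subset\R^{n\times d}$, let $\Sol_r(\Omega)$ consist of the continuous maps $f:\Omega\to\R^{n\times d}$ such that, for every $i$, each coordinate of $f_i$ is an $r$-solution in the tokens other than $x_i$.

\begin{theorem}[Closure of a single block]\label{thm:closure}
Let $\sigma$ be continuous, of order $r\in\{1,2,\dots,\infty\}$. A continuous map on $\Omega$ is a uniform limit of blocks with activation $\sigma$ if and only if it belongs to $\Sol_r(\Omega)$.

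If $r\ge\min(n-1,d)$, blocks are universal on every compact set. Otherwise they are universal on no compact set with nonempty interior.
\end{theorem}

\begin{proof}
The distributional equations \eqref{eq:pde} are preserved by uniform limits, so necessity follows from Lemma~\ref{lem:necessary}. For sufficiency, apply Lemma~\ref{lem:runge}(a) to each coordinate, and then apply Lemma~\ref{lem:realize} with $\min(r,r_0)$ in place of $r$.

If $r\ge r_0$, every polynomial is an $r_0$-solution. Lemma~\ref{lem:realize} and the Weierstrass theorem give universality. If $r<r_0$, let $F$ be a minor of $Y$ of size $r+1$, and let $\Delta$ be the same minor of $\partial_Y$. Then $\Delta F=(r+1)!$, so $F$ cannot be approximated on any ball.
\end{proof}

We next determine how many heads are needed. For an integer $s\ge1$, define
\[
\mathcal E(h)=\sup_{\substack{f\in\Sol_r(B^n)\\ \|f\|_{C^s}\le1}}\ \inf_T\ \|T-f\|_\infty.
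\]
The infimum is over blocks with activation $\sigma$ and at most $h$ heads. The norm is the largest error in any coordinate on $B^n$.

\begin{theorem}[Optimal rate in the number of heads]\label{thm:rate}
Let $\sigma$ have order $r\le\min(n-1,d)$, and let $D$ be given by \eqref{eq:D}. For all $h\ge2$,
\[
\frac{h^{-rs/D}}{C(\log h)^{s/D+1/2}}\le\mathcal E(h)\le Ch^{-rs/D}.
\]
For attention alone the exponent is $s/(n+2d-2)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:runge}(b) and~\ref{lem:realize} give error $Ck^{-s}$ with $Ck^{D/r}$ heads. This proves the upper bound, with $T=0$ covering bounded $h$. For the lower bound, we construct more sign patterns on a grid than $h$ heads can produce. We use only the first coordinate of the first output, and set the other target coordinates to zero.

\emph{Solutions with prescribed signs.} Split $Y$ into four blocks, the upper left one being $r\times r$. Call a coordinate of $X$ free unless it lies in the lower right block. There are $D$ free coordinates. Let $k\ge2$, $\mathcal G=\{0,\dots,k-1\}^D$ and $N=k^D$. For $\mu\in\mathcal G$, let $X_\mu\in B^n$ have free coordinates $\mu/(dk)$ and zeros elsewhere.

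Arrange $\nu\in\mathcal G$ in the same way as $(\nu_0,\nu_{11},\nu_{12},\nu_{21})$, where $\nu_0$ corresponds to $x$. Put $U=\nu_{11}+2rkI$ and
\[
\omega_\nu=2\pi d\left(\nu_0,\begin{pmatrix}U&\nu_{12}\\ \nu_{21}&\nu_{21}U^{-1}\nu_{12}\end{pmatrix}\right).
\]
Since $\|\nu_{11}\|\le rk$, we have $\|U^{-1}\|\le1/(rk)$ and $|\omega_\nu|\le Ck$. The displayed matrix has rank $r$, so $e^{\ii\langle\omega_\nu,X\rangle}$ solves \eqref{eq:pde}. Its value at $X_\mu$ is $e^{2\pi\ii\nu\cdot\mu/k}$. Hence
\[
\phi_\mu(X)=\operatorname{Re}\frac1N\sum_{\nu\in\mathcal G}e^{-2\pi\ii\nu\cdot\mu/k}e^{\ii\langle\omega_\nu,X\rangle}
\]
is an $r$-solution with $\phi_\mu(X_{\mu'})=\mathbf 1_{\mu=\mu'}$. The discrete Parseval identity gives, at every $X$,
\[
\sum_\mu|\partial^\kappa\phi_\mu(X)|^2\le(Ck)^{2|\kappa|}.
\]

Let $F_\varsigma=\sum_\mu\varsigma_\mu\phi_\mu$ for independent uniform signs $\varsigma_\mu$. By Cauchy--Schwarz, its derivatives of order at most $s+1$ are bounded by $Ck^{s+1+D/2}$. It therefore suffices to control the derivatives of order at most $s$ on a net of $B^n$ of mesh $k^{-1-D/2}$. Such a net has at most $k^C$ points. Hoeffding's inequality and a union bound show that at least half of the sign vectors satisfy
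\[
\|F_\varsigma\|_{C^s}\le\Lambda_k:=Ck^s\sqrt{\log k}.
\]
Also $F_\varsigma(X_\mu)=\varsigma_\mu$. Thus, if $\mathcal E(h)<1/\Lambda_k$, blocks with $h$ heads produce at least $2^{N-1}$ strict sign patterns on the grid.

\emph{Counting the patterns of a block.} Whatever the width, the logits of a head at position $1$ have the form
\[
x_1^TAx_j+c\cdot x_j+b_j\cdot x_1+a_j.
\]
They involve at most $C$ scalar parameters $\theta$. At $X_\mu$, the coefficient of each parameter is a multiple of $(dk)^{-2}$ in $[0,1]$. Each exponentiated logit is therefore a monomial of degree at most $Ck^2$ in the variables $\exp(\theta/(dk)^2)$.

The output is a polynomial of degree at most $r$ in $x_1$, the weights $\alpha^g_{1j}$, and the vectors $\sum_j\alpha^g_{1j}x_j$. Treat its at most $Ch^r$ coefficients as further variables. Multiply the output by the $r$th power of the product of the $h$ positive softmax denominators. Its sign at $X_\mu$ is now the sign of a fixed polynomial of degree $t\le Chk^2$ in $v\le Ch^r$ variables.

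Warren's theorem \cite{warren} states that $N\ge v$ such polynomials have at most $(4etN/v)^v$ strict sign patterns. So $\mathcal E(h)<1/\Lambda_k$ and $N\ge v$ imply
\[
k^D-1\le Ch^r\log(hk).
\]
Take $k=\lceil(C_1h^r\log h)^{1/D}\rceil$. For a sufficiently large constant $C_1$, we have $N\ge v$ and the last inequality fails for every $h\ge2$. Hence $\mathcal E(h)\ge1/\Lambda_k$, which is the lower bound.
\end{proof}

Finally, we measure the distance of an arbitrary target from the attention-only class. Write $K\sim K'$ if the two tables have the same row sums and the same column sums. For $F\in L^2(\gamma)$ with coefficients \eqref{eq:parseval}, put
\begin{align*}
\bar a_K&=\frac{\sum_{K'\sim K}a_{K'}/K'!}{\sum_{K'\sim K}1/K'!},\\
\operatorname{err}(F)&=\sum_K\frac{\E(a_K-\bar a_K)^2}{K!}.
\end{align*}

\begin{theorem}[Exact error on Gaussian tokens]\label{thm:gauss}
For every $f\in L^2(\gamma;\R^{n\times d})$, the infimum over attention-only blocks satisfies
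\[
\inf_T\ \E\sum_{i=1}^n|T_i-f_i|^2=\sum_{i=1}^n\sum_{a=1}^d\operatorname{err}(f_{ia}),
\]
where $f_{ia}$ is expanded in the tokens other than $x_i$. The same equality holds for each position separately.
\end{theorem}

\begin{proof}
By \eqref{eq:parseval}, $\operatorname{err}(F)$ is the squared distance from $F$ to the closed subspace $\mathcal H$ on which $a_K=a_{K'}$ whenever $K\sim K'$.

Let $F$ be a coordinate of $T_i$. It has at most linear growth. For fixed $x$, so do its derivatives in $Y$, because softmax has bounded derivatives. If $K\sim K'$, then $\Xi^K-\Xi^{K'}$ vanishes on all matrices $\Xi=tc^T$. Lemma~\ref{lem:necessary} therefore gives $\partial_Y^KF=\partial_Y^{K'}F$. Taking expectations in $Y$ shows that $F\in\mathcal H$.

Conversely, $\mathcal H$ is the closed span of the polynomials
\[
x^\beta\sum_{K'\sim K}\He_{K'}(Y)/K'!.
\]
By \eqref{eq:gen}, each sum is a Taylor coefficient in $(t,c)$ of $\exp(t\cdot Yc-|t|^2|c|^2/2)$. It is a $1$-solution by Lemma~\ref{lem:algebra}(a). Lemma~\ref{lem:realize} approximates such polynomials in all output coordinates at once.
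\end{proof}

\noindent\textbf{Discussion.} The row sums of a table record which positions occur in a Hermite term. The column sums record which features occur. Theorem~\ref{thm:gauss} says that attention can use both lists freely, but cannot distinguish the different ways of assigning the features to the positions.

The nonpolynomial case of Theorem~\ref{thm:closure} is due to de Feo \cite{defeo}. That paper also proves optimal rates in the total parameter count, assuming continuous selection of the parameters. Theorem~\ref{thm:rate} counts heads and needs no such assumption. Several of our tools have classical precedents. Lin and Pinkus \cite{linpinkus} related the density of ridge functions to polynomials that vanish on their directions, which is the idea behind Lemma~\ref{lem:algebra}. Mhaskar \cite{mhaskar} obtained polynomials from divided differences in the weights. Exponentiating weights on a grid goes back to Bartlett and Williamson \cite{bartlett}. Warren's theorem was applied to attention on Boolean inputs in \cite{rajaraman}.

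\section{Case Studies and Implications}

\subsection{Synthetic Tasks: Sorting and Recall}
It is suggested in \cite{gumaan} that one layer can sort. For scalar tokens, Theorem~\ref{thm:closure} shows that attention alone approximates sorting uniformly. In mean square it can also sort whole records by a key.

\begin{corollary}\label{cor:sort}
Let $f_i(X)$ be the token whose first coordinate is the $i$th largest. Attention-only blocks approximate $f$ arbitrarily well in $L^2(\gamma)$.
\end{corollary}

\begin{proof}
Let $y=Ye_1$. A table supported on one column is alone in its class, so every square-integrable function of $(x,y)$ lies in $\mathcal H$. This covers the Lipschitz function $\Phi(x,y)=f_{i1}$. For $a\ge2$, the coordinate $f_{ia}$ is almost everywhere a function of $(x,y)$ plus $\sum_l(\partial\Phi/\partial y_l)Y_{la}$.

The last sum involves only the following tables. For a multi-index $\rho$ with $\rho_l\ge1$, let $K(\rho,l)$ have first column $\rho-e_l$, column $a$ equal to $e_l$, and zeros elsewhere. For fixed $\rho$ these tables form one class. By \eqref{eq:ibp}, the coefficient at $K(\rho,l)$ is $\E_y[\Phi\,\He_\rho]$, which does not depend on $l$. Hence $f_{ia}\in\mathcal H$.
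\end{proof}

The outcome changes when a key and its value occupy different positions. Let $n=2M+1$. In \emph{associative recall}, the keys are $x_{2j-1}$ and the values are $x_{2j}$ for $j\le M$. The target is
\[
f_n(X)=x_{2J},\qquad J=\operatorname*{argmax}_{j\le M}\ x_n\cdot x_{2j-1}.
\]

\begin{corollary}\label{cor:recall}
Let $v_M$ be the variance of the maximum of $M$ independent standard Gaussians. Over all attention-only blocks,
\[
\inf_T\ \E|T_n-f_n|^2=(d-1)(1-v_M).
\]
\end{corollary}

\begin{proof}
Condition on $x=x_n\ne0$. By the proof of Theorem~\ref{thm:gauss}, the conditional error of a coordinate is its squared distance from the closed span of the polynomial $1$-solutions in $Y$. This span is invariant under a common rotation of all tokens. Rotating the output as well, we may assume that $x$ is a positive multiple of $e_1$.

The first output coordinate then depends only on $Ye_1$ and contributes no error. Let $\Phi=\max_jY_{2j-1,1}$, viewed as a function of $M$ variables, and put $\mu_\rho=\E[\Phi\,\He_\rho]$. For $a\ge2$,
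\[
f_{na}=\sum_{j=1}^M(\partial_j\Phi)\,Y_{2j,a},\qquad \E f_{na}^2=1.
\]
A table with nonzero coefficient consists of a multi-index $\kappa$ in the odd rows of column $1$ and a single unit at $(2j,a)$. By \eqref{eq:ibp}, its coefficient is $\mu_{\kappa+e_j}$. Its weight $1/K!$ is $1/\kappa!$.

The other tables in its class have the unit of column $a$ in an odd row $2l-1$. They have coefficient zero and weight $\kappa_l/\kappa!$. The total weight of the class is thus $(|\kappa|+1)/\kappa!$. The projection of $f_{na}$ has squared norm
\[
\sum_{j,\kappa}\frac{\mu_{\kappa+e_j}^2}{\kappa!\,(|\kappa|+1)}
=\sum_{\rho\ne0}\frac{\mu_\rho^2}{\rho!}\sum_j\frac{\rho_j}{|\rho|}=v_M.
\]
Each of these $d-1$ coordinates contributes $1-v_M$.
\end{proof}

With two pairs, $v_2=1-1/\pi$ and the error is already $(d-1)/\pi$. The zero predictor has error $d$, and $v_M=O(1/\log M)$ \cite{chatterjee}. One attention layer therefore explains at most a fraction $1/d+O(1/\log M)$ of the variance, whatever its size. By comparison, the lower bound for induction heads in \cite{sanford} allows a feed-forward network, but constrains the product of head count, width and precision.

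\subsection{Real-World Architectures}
\emph{Normalization.} In many models the heads read the normalized tokens
\[
\tilde z_j=\frac{\Gamma Hz_j}{\sqrt{|Hz_j|^2/w+\epsilon_0}}+\beta_0,
\]
where $H$ is the centering matrix or the identity, $\epsilon_0>0$, and $\Gamma,\beta_0$ are learned. This extra nonlinearity does not remove the obstruction.

\begin{proposition}\label{prop:gap}
Let $n\ge3$ and $d\ge2$. Every attention-only block satisfies
\[
\sup_{X\in B^n}\big|T_1(X)-(x_1\cdot x_2)\,x_3\big|\ge\pi/8.
\]
For $d\ge5$, the same holds when the heads read $\tilde z_j$.
\end{proposition}

\begin{proof}
Choose orthonormal vectors $\zeta_1,\zeta_2$, and put $\zeta(\theta)=\zeta_1\cos\theta+\zeta_2\sin\theta$. Take $x_1=\zeta_1$, $x_2=\zeta(\theta)$ and $x_3=\zeta(\phi)$, with independent uniform angles. Set the other tokens to zero.

For each $\xi$, the function $L(\xi)$ depends on the angles only through $c\cdot x_2$ and $c\cdot x_3$, for one vector $c$. A reflection of the circle preserves both numbers and reverses the sign of $\sin(\theta-\phi)$. Thus $\E[\sin(\theta-\phi)L(\xi)]=0$. By \eqref{eq:logsum}, also $\E[\sin(\theta-\phi)T_1]=0$. For the target, this average is $-\zeta_2/4$. Since $\E|\sin(\theta-\phi)|=2/\pi$, the bound follows.

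With normalization, the same proof works if the denominators of $\tilde z_2$ and $\tilde z_3$ are constant on the circle. Their squares are quadratic polynomials with the same quadratic part $Q$. As $d\ge5$, both linear parts vanish on some three-dimensional subspace. Diagonalize $Q$ there, and let $\zeta_1$ be a unit eigenvector for the middle eigenvalue. Choose a unit vector $\zeta_2$ in the span of the other two eigenvectors with $Q(\zeta_2)=Q(\zeta_1)$. Then $Q$ is constant on the circle.
\end{proof}

\emph{Depth and distillation.} A second attention layer restores universality, in line with \cite{hu}. The first layer uses $n$ heads, each concentrated on one position, to write an arbitrarily accurate copy of $X$ at every position. The target is then approximated by a continuous function of each position's own token in $\R^{nd}$. Such a function is a $1$-solution, so the construction of Section~IV supplies the second layer. For $n\ge3$ and $d\ge2$, the least universal attention-only depth is therefore exactly two. It is proposed in \cite{gumaan} to distill deep models into one wide layer. Proposition~\ref{prop:gap} shows that an attention-only student can be left with a constant error at every width.

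\emph{Rotary encodings.} Universality is also restored if position acts multiplicatively \cite{su}. Keep the vectors $p_j$, and use the logits
\[
S_{lj}=\operatorname{Re}\sum_{t=1}^n\overline{(W_Qz_l)_t}\,(W_Kz_j)_t\,e^{\ii(j-l)\theta_t},
\]
with complex matrices $W_Q,W_K$ and angles $\theta_t$ that are distinct modulo $2\pi$. Take $W_Qz_l=\mathbf 1_{l=i}(1,\dots,1)$. By Vandermonde inversion, $S_{ij}$ can be any linear function of $z_j$, chosen separately for each $j$. The other positions attend uniformly. With the values of Lemma~\ref{lem:heads} they receive constants, which we cancel through $p_l$. That lemma then holds with $Yc$ replaced by $(c_j\cdot x_j)_{j\ne i}$, for arbitrary vectors $c_j$. We obtain all functions $e^{b\cdot x}\langle\Xi,Y\rangle^l$, and these have dense span. So adding $n$ rotary frequencies per head makes one attention layer universal.

\subsection{Limits and Considerations}
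The theorems concern real tokens and a linear embedding. They do not give impossibility results for finite vocabularies, or for models with a feed-forward network before attention. With normalization we have proved an obstruction, but have not determined the closure. The constructions use weights that grow as the error decreases, and they give no guarantee for training. In Theorem~\ref{thm:rate}, the constants depend on $n$, $d$ and $s$, and a logarithmic gap remains.

\section{Conclusion}
We have determined the closure of a single Transformer block for every continuous activation. Attention alone approximates exactly the solutions of John's equations. A feed-forward network of degree $r$ replaces these equations by the minors of size $r+1$, and the block becomes universal when no such minors remain. The same equations determine the optimal exponent in the number of heads and, for attention alone, the exact error on Gaussian tokens. A natural next step is to find the closure under normalization, and under rotary encodings with few frequencies.

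\end{document}
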